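# A Rice Theorem for Weakest Hyper Pre: Classifying Exact Reasoning about Test-Free Probabilistic Programs via Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which quantitative hyperproperties admit exact and complete automated reasoning. Our programs have no tests. They flip rational coins and update natural-number variables by resets, increments and triangular additions. On these programs, the weakest hyper pre of a variance can be computed by tracking finitely many moments. We prove a converse, in which moments may be restricted to fixed values and residue classes of the variables. Suppose that equality of the weakest hyper pres of a continuous hyperquantity is semidecidable. Then that hyperquantity is a function of finitely many moments. For hyperquantities that average a rational, polynomially bounded kernel over $k$ executions, we obtain a dichotomy: equality is decidable for polynomials in moments and $\Pi^0_1$-hard for all others. Without continuity, the converse still holds for finite changes to distributions with thick tails. It also holds for arbitrary backward calculi, up to arbitrarily small noise.

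## 1 Introduction

*Weakest preexpectations* [16, 18] describe the expected value of a quantity after a probabilistic program has run. Many questions about a program do not concern a single expected value. The variance of an output, its median, its entropy and its independence from a secret all depend on the final distribution as a whole.

Zhang, Zilberstein, Kaminski and Silva [24] call such functions *hyperquantities*. Their transformer $\mathsf{whp}$ pulls a hyperquantity on final distributions back to one on initial distributions. One of their motives is mechanization, which they illustrate on variance. They write it as a polynomial in two expected values, move each through a loop, and combine the results.

How far can this go? In a Turing-complete language, Rice's theorem [23] stands in the way of every hyperquantity of interest, variance included. The question has content for languages in which some exact analysis succeeds. Loops without tests and with triangular updates are the standard example, since all their moments are computable [1, 20]. One might hope that medians, entropies and independence have algorithms of their own there.

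In this paper we show that they do not, and that moments are the only possibility. We use a small fragment of the language of [24], which we call *cascade programs*, and initial distributions with finite moments (Section 3). A *moment* is the expected value of a function that is polynomial on each cell of a finite partition into fixed values and residue classes.

We call a hyperquantity *mechanizable* if some semidecision procedure accepts all pairs of equivalent programs, and accepts only pairs with equal weakest hyper pres. Any decision procedure for equality of weakest hyper pres meets this requirement, and so does any sound, complete and effective proof system. We prove the following.

- A mechanizable hyperquantity, with no regularity assumed, is unchanged by finite modifications of thick-tailed distributions that preserve a fixed finite set of moments (Theorem 4.3).
- A continuous hyperquantity is mechanizable if and only if it is a function of finitely many moments (Theorem 4.4).
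- For averages of a rational, polynomially bounded kernel over $k$ executions, equality of weakest hyper pres is decidable if the average is a polynomial in moments. Otherwise it is $\Pi^0_1$-hard (Theorem 4.5). In this class, the recipe of [24] for variance therefore covers every decidable case.
- Every mechanizable backward calculus, whether or not it comes from a hyperquantity, identifies programs that share finitely many moments, once arbitrarily small noise is added (Theorem 5.3).

The results depend on a distinctive feature of $\mathsf{whp}$: it describes all initial distributions at once. If one input is given at a time, the classification is false (Section 6). Section 7 applies the theorems to common statistics. All proofs are in the appendices.

## 2 Overview: What an Exact Calculus Can Observe

### 2.1 Reasoning with Moments

Consider the following loop, started with $x=y=0$. Before each iteration it stops with probability $1/2$.

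$$(x:=x+1\,;\ y:=y+x)^{\langle 1/2,\,1/2\rangle}$$

The generating function of $y$ is $\sum_k 2^{-k-1}q^{k(k+1)/2}$, which is not rational. Still, the body maps polynomials of degree at most two in $x,y$ to polynomials of the same kind. A finite linear system therefore gives $\mathbb E[y]=2$, $\mathbb E[y^2]=26$ and $\mathsf{Var}[y]=22$.

Such an analysis has blind spots. Read a polynomial in $q$ as a signed measure, with the coefficient of $q^j$ as the mass at $j$. Adding a multiple of

$$\theta_m(q)=q^m(q^m-1)^m$$

to a distribution changes no moment of degree below $m$, even within a residue class modulo $m$.

### 2.2 Every Complete Analysis Has Such Blind Spots

From a two-counter machine we build two test-free programs. Both follow the flow graph of the machine at random and ignore its tests. The contributions of incorrect paths cancel when one output distribution is subtracted from the other.

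If the machine runs forever, the programs are equivalent. If it halts, we know the difference explicitly: it is a nonzero *divisor of some* $\theta_m$. A semidecision procedure that accepts all equivalent pairs must accept one halting instance as well, since nonhalting is not semidecidable.

### 2.3 From One Blind Spot to All

So far, the hyperquantity overlooks a single small difference. However, it overlooks that difference for *every initial distribution*. Through the initial distribution we can choose where the difference occurs, in which direction, and against which background. Many small changes of this kind add up to any finite change that preserves the moments, provided the background has enough mass to absorb them.

## 3 Syntax and Semantics

### 3.1 Cascade Programs

**Definition 3.1 (Cascade Programs).** Commands over natural-number variables $x_1,\dots,x_s$ are given by

$$B ::= \mathtt{skip}\mid x_i:=0\mid x_i:=x_i+1\mid x_i:=x_i+x_j\mid B;B\mid \{B\}[p]\{B\}\mid B^{\langle p,1-p\rangle},$$

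where $j<i$ and $p\in(0,1)$ is rational. The choice takes its left branch with probability $p$. The loop runs its body once more with probability $p$ and stops otherwise.

A *program* $C:n\to d$ is a command with $s\ge n$ variables, together with a list of $d$ output variables. The first $n$ variables hold the input and the others start at $0$. △

Every affine map with natural coefficients is computed by a program. Programs are closed under composition $E;C$ and under rational convex combinations. To form these, place fresh variables later in the order and copy values into them.

Control flow does not depend on data. A run of $C:n\to d$ therefore draws a random affine map $A_C:\mathbb N^n\to\mathbb N^d$, which we regard as a matrix in $\mathbb N^{d(n+1)}$. The strongest post $\mathsf{sp}[\![C]\!](\mu)$ is the law of $A_C(\sigma)$ for an independent $\sigma\sim\mu$. The weakest pre is $\mathsf{wp}[\![C]\!](g)(\sigma)=\mathbb E\,g(A_C(\sigma))$. We write $C\equiv D$ if $\mathsf{sp}[\![C]\!]=\mathsf{sp}[\![D]\!]$.

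### 3.2 Hyperquantities and Moments

Write $|x|$ for the sum of the coordinates of $x\in\mathbb N^d$. For a signed measure $\gamma$, put

$$\|\gamma\|_k=\sum_x(1+|x|)^k|\gamma(x)|,\qquad \langle\gamma,g\rangle=\sum_x\gamma(x)g(x).$$

Let $\mathcal D_d$ be the set of probability distributions on $\mathbb N^d$ for which all these norms are finite, with the topology the norms induce. Every function that is continuous for total variation is continuous in this topology.

A *hyperquantity* is any function $\mathbf f$ on $\mathcal D_d$. We allow values in any set, so hyperpredicates are included. We take the characterization of $\mathsf{whp}$ in [24] as its definition:

$$\mathsf{whp}[\![C]\!](\mathbf f)(\mu)=\mathbf f(\mathsf{sp}[\![C]\!](\mu))\qquad(\mu\in\mathcal D_n).$$

**Definition 3.2 (Moments).** Let $m\ge1$. Write $a\sim_m b$ if $a=b$, or if $a,b\ge m$ and $m$ divides $a-b$. An *$m$-cell* of $\mathbb N^d$ is a product of classes of $\sim_m$.

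Let $\mathcal V_m^d$ be the space of functions that agree, on each $m$-cell, with a rational polynomial of total degree below $m$. The *$m$-moments* of $\nu$ are the numbers $\mathbb E[g](\nu)=\langle\nu,g\rangle$ for $g\in\mathcal V_m^d$. △

The space $\mathcal V_m^d$ is finite-dimensional, so finitely many $m$-moments determine the rest. It contains the constants, the monomials of degree below $m$, and the indicators of the $m$-cells.

**Lemma 3.3 (Basic Properties).** *Let $C,D:n\to d$.*

1. *$C$ terminates almost surely and all moments of $A_C$ are finite. Hence $\mathsf{sp}[\![C]\!]$ maps $\mathcal D_n$ to $\mathcal D_d$.*
2. *$C\equiv D$ iff $A_C$ and $A_D$ have the same law.*
3. *$\mathsf{wp}[\![C]\!]$ maps $\mathcal V_m^d$ to $\mathcal V_m^n$, and this linear map is computable from $C$ and $m$.*

For a polynomial $h=\sum_jh_jq^j$ and $x,b\in\mathbb N^d$, define the signed measure

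$$h[x,b]=\sum_jh_j\mathbf 1_{x+jb},$$

where $\mathbf 1_y$ is the point mass at $y$.

**Lemma 3.4 (Changes That Preserve Moments).**

1. *A function $g:\mathbb N^d\to\mathbb Q$ lies in $\mathcal V_m^d$ iff $\langle\theta_m[x,b],g\rangle=0$ for all $x,b$.*
2. *A finitely supported signed measure has vanishing $m$-moments iff it is a linear combination of measures $\theta_m[x,b]$. For a rational measure, the coefficients can be taken rational.*

## 4 A Rice Theorem for Hyperquantities

Fix the number $d\ge1$ of outputs. For $C,D:n\to d$, write

$$C\approx_{\mathbf f}D\quad\text{iff}\quad\mathsf{whp}[\![C]\!](\mathbf f)=\mathsf{whp}[\![D]\!](\mathbf f)\ \text{ on }\mathcal D_n .$$

**Definition 4.1 (Mechanizability).** A relation $\approx$ on programs with $d$ outputs is *mechanizable* if there is a recursively enumerable relation $R$ with

$${\equiv}\ \subseteq\ R\ \subseteq\ {\approx}.$$

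A hyperquantity $\mathbf f$ is mechanizable if $\approx_{\mathbf f}$ is. △

This condition is weak on purpose. It holds whenever $\approx_{\mathbf f}$ is semidecidable. For real-valued $\mathbf f$, it also holds whenever the entailment $\mathsf{whp}[\![C]\!](\mathbf f)\le\mathsf{whp}[\![D]\!](\mathbf f)$ is semidecidable.

### 4.1 Halting as a Change of Distribution

**Lemma 4.2 (Cancellation).** *From a two-counter machine $M$ one can compute programs $G_M^+,G_M^-:2d\to d$ with the following properties.*

*On input $(x,b)$, the program $G_M^\pm$ outputs $x+Z^\pm b$. Here $Z^\pm$ is a random natural number, independent of the input, with $\Pr(Z^\pm=j)\le(3/4)^{\sqrt j}$. Moreover, the difference*

$$\delta_M(q)=\mathbb E\,q^{Z^+}-\mathbb E\,q^{Z^-}$$

*is zero if $M$ does not halt. If $M$ halts, it is a nonzero rational polynomial that divides $\theta_m$, for an $m$ computable from the halting run.*

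### 4.2 Arbitrary Hyperquantities

Call $\nu\in\mathcal D_d$ *thick* if $\inf_x\nu(x)e^{\eta\sqrt{|x|}}>0$ for every $\eta>0$. The distribution $\omega(x)\propto e^{-|x|^{1/3}}$ is thick. So is $(1-\varepsilon)\nu+\varepsilon\omega$ for every $\nu\in\mathcal D_d$ and $0<\varepsilon\le1$, and hence thick distributions are dense.

**Theorem 4.3 (Rice Theorem for Hyperquantities).** *Let $\mathbf f$ be any mechanizable hyperquantity. There is an $m$ such that $\mathbf f(\nu)=\mathbf f(\nu')$ whenever $\nu$ and $\nu'$ are thick, differ at finitely many points, and have the same $m$-moments. Such an $m$ can be computed from an enumerator of $R$.*

No continuity, linearity or computability of $\mathbf f$ is assumed.

### 4.3 Continuous Hyperquantities

**Theorem 4.4 (Characterization of Mechanizable Hyperquantities).** *For a continuous $\mathbf f:\mathcal D_d\to\mathbb R$, the following are equivalent.*

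1. *$\mathbf f$ is mechanizable.*
2. *Some decidable relation $R$ satisfies ${\equiv}\subseteq R\subseteq{\approx_{\mathbf f}}$.*
3. *$\mathbf f=\Phi(\mathbb E[g_1],\dots,\mathbb E[g_r])$ for some $m$, some $g_1,\dots,g_r\in\mathcal V_m^d$ and some function $\Phi$.*

### 4.4 Hyperquantities of Finitely Many Executions

A hyperquantity has *degree $k$* if

$$\mathbf f(\nu)=\sum_{x_1,\dots,x_k\in\mathbb N^d}f(x_1,\dots,x_k)\,\nu(x_1)\cdots\nu(x_k)$$

for a rational-valued, polynomially bounded kernel $f$. It is the average of $f$ over $k$ independent executions. Expected values have degree one. Covariances and collision probabilities have degree two.

**Theorem 4.5 (Dichotomy).** *For a hyperquantity $\mathbf f$ of degree $k$, exactly one of the following holds.*

1. *$\mathbf f$ is a rational polynomial in finitely many moments, and $\approx_{\mathbf f}$ is decidable.*
2. *$\mathbf f$ is not a function of finitely many moments, and $\approx_{\mathbf f}$ is $\Pi^0_1$-hard under many-one reductions.*

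## 5 Arbitrary Backward Calculi

A calculus need not use hyperquantities as its assertions. It might use generating functions, differential equations or elements of an abstract domain. We keep only the feature that all backward transformers share: the pre of $E;C$ is determined by $E$ and the pre of $C$.

**Definition 5.1 (Backward Calculi).** A *backward calculus* is a family of equivalence relations $\approx$ on the programs $n\to d$, one for each $n$, that contains $\equiv$ and satisfies

$$C\approx D\quad\text{implies}\quad E;C\approx E;D .$$

It is *robust* if $C\approx D$ holds whenever some program $N$ satisfies $\{N\}[\varepsilon]\{C\}\approx\{N\}[\varepsilon]\{D\}$ for all rational $\varepsilon\in(0,1)$. △

Every $\approx_{\mathbf f}$ is a backward calculus, and it is robust if $\mathbf f$ is continuous. A calculus is also robust if it interprets probabilistic choice as a convex combination in a vector space.

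Write $C\equiv_mD$ if the random matrices $A_C$ and $A_D$ have the same $m$-moments. For programs without inputs, these are the $m$-moments of the output.

We identify a program with the law of its matrix and extend composition bilinearly. Let $T_j:2d\to d$ be the map $(x,b)\mapsto x+jb$. For a polynomial $h$, put $h(T)=\sum_jh_jT_j$. A single linear equation generates $\equiv_m$, even in the presence of nested loops.

**Theorem 5.2 (The Moment Calculi).** *Each $\equiv_m$ is a decidable, robust backward calculus. Moreover, $C\equiv_mD$ iff*

$$C-D=E;\theta_m(T)$$

*for some rational linear combination $E$ of programs $n\to2d$.*

**Theorem 5.3 (Rice Theorem for Backward Calculi).** *For every mechanizable backward calculus $\approx$ there is an $m$ with the following property. If $C\equiv_mD$, then there is a program $N$ such that*

$$\{N\}[\varepsilon]\{C\}\ \approx\ \{N\}[\varepsilon]\{D\}\qquad\text{for all rational }\varepsilon\in(0,1).$$

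*Consequently, a robust backward calculus is mechanizable iff it contains $\equiv_m$ for some $m$.*

## 6 Properties of the Classification

### 6.1 Quantifying over Inputs Is Necessary

**Proposition 6.1 (Failure for Single Inputs).** *There is a bounded, computable $f:\mathbb N\to\mathbb Q$ such that $\mathbb E[f]$ is not a function of finitely many moments, although $\mathsf{wp}[\![C]\!](f)(\sigma)$ is a rational number computable from $C$ and $\sigma$.*

For this $f$, two programs can be compared exactly on any given input. By Theorem 4.5, comparing their weakest hyper pres is undecidable.

### 6.2 Robustness Is Necessary

**Example 6.2 (Algebraic Invariants).** Hrushovski, Ouaknine, Pouly and Worrell [9] show how to compute the Zariski closure of the states reachable at each location of a nondeterministic affine program. The matrix $A_C$ is itself the output of a cascade program (Appendix C.1). Hence "the supports of $A_C$ and $A_D$ have the same Zariski closure" is decidable. It is a backward calculus, because composition is a polynomial map.

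For $d=1$, this calculus contains no $\equiv_m$. The normalized positive and negative parts of $\theta_m[0,1]$ have equal $m$-moments and disjoint finite supports. So the noise in Theorem 5.3 cannot be omitted. △

### 6.3 Larger Languages

Our negative results hold in every language into which cascade programs can be translated effectively. The positive results also extend.

**Proposition 6.3 (Polynomial Updates and Cell Tests).** *Theorems 4.4 and 4.5 remain true if we add the following constructs:*

- *assignments $x_i:=x_i+P(x_1,\dots,x_{i-1})$, where the polynomial $P$ has natural coefficients;*
- *conditionals that test membership in a cell.*

## 7 Case Studies

### 7.1 Decidable Hyperquantities

Variance, covariance, higher central moments and cumulants are polynomials in moments. So are $\Pr(x\le c)$ for a fixed $c$, and $\Pr(x\text{ is even})$. All of them fall under the first case of Theorem 4.5.

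### 7.2 Hyperquantities That Are Not Mechanizable

To apply Theorem 4.3, we give for each $m$ a thick $\nu$ and a measure $\gamma=\theta_m[x,b]$ such that $\mathbf f(\nu+t\gamma)$ is not constant near $t=0$. For small $|t|$, the distribution $\nu+t\gamma$ is again thick.

***Entropy and collision probability.*** Take $\nu=\omega$ and $\gamma=\theta_m[0,1]$. Shannon entropy is strictly concave in $t$, and collision probability is strictly convex.

***Median.*** Take the same $\gamma$ and a thick $\nu$ that gives mass $1/2$ to $\{0,\dots,m\}$. Its least median is $m$. Since $\gamma$ gives mass $\pm1$ to this set, one sign of $t$ moves the least median above $m$.

***Independence and mutual information.*** Independence of a public output from a secret is a probabilistic form of noninterference. Take the product $\nu$ of two copies of $\omega$ on $\mathbb N$, which is thick, and $\gamma=\theta_m[(0,0),(1,0)]$. For $t\ne0$, the rows with second coordinate $0$ and $1$ are no longer proportional. Independence fails, and the mutual information becomes positive.

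***The probability that two outputs agree.*** Take any thick $\nu$ and $\gamma=\theta_m[(0,m),(1,0)]$. This measure gives mass $\pm1$ to the diagonal.

## 8 Related Work

***Logics and transformers for hyperproperties.*** Hyperquantities, $\mathsf{whp}$, and the treatment of variance through linearity and multiplicativity are due to Zhang et al. [24]. Their calculus builds on Outcome Logic [25] and Hyper Hoare Logic [5]. Completeness results for such logics are relative to semantic entailment. Our theorems concern what remains possible when entailment must be checked by an algorithm.

***Moments and algebraic invariants.*** Bartocci, Kovács and Stankovič [1] and Moosbrugger et al. [20] compute moments of probabilistic loops by linear recurrences. The use of finite-dimensional spaces of polynomials for affine programs goes back to Karr [12] and to Müller-Olm and Seidl [21]. Lemma 3.3(3) and the decidable directions of our theorems adapt these methods. Our contribution is the converse.

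***Equivalence of probabilistic programs.*** Kiefer et al. [14] decide equivalence of weighted automata with additive cost counters. Chen et al. [4] use generating functions to compare certain loops with loop-free specifications. Haase et al. [8] and Ma et al. [17] synthesize rational occupation measures and loop kernels from templates. Chatterjee et al. [3] refute equivalence with polynomial test functions. These methods either treat other classes of programs or do not aim at completeness, so our results do not conflict with them.

***Hardness.*** Kaminski and Katoen [11] study the hardness of expected values for Turing-complete probabilistic programs. Müllner, Moosbrugger and Kovács [22] show that strongest moment invariants are uncomputable with guards, and Skolem-hard for unguarded polynomial loops. Kiefer [13] proves undecidability of a threshold problem for the total variation distance of labelled Markov chains. Each of these results concerns a particular quantity. We fix a language in which all moments are computable and classify the quantities.

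***Classical ingredients.*** Lemma 3.4 is a version of Fréchet's characterization of polynomials by differences [6]. The decrement identity in Appendix B.1 is the rule for the $q$-derivative of a $q$-shifted power [10]. We also use Minsky's undecidability theorem [19] and state elimination [2, 15]. Reusing a small amount of noise over many steps resembles catalysis in resource theories [7].

## 9 Conclusion

The weakest hyper pre is defined for every function of a distribution. On cascade programs, a continuous hyperquantity is mechanizable exactly when it is determined by finitely many moments. The moment calculi likewise bound the precision of all robust, mechanizable backward calculi. To go further within these classes, a tool must approximate, give up completeness, or restrict its programs or inputs.

Two questions remain open. We have not determined which polynomials in moments have decidable *entailment*, as opposed to equality. We also have no classification for the Boolean and tropical semirings. Example 6.2 suggests that the Boolean answer is different.

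## A Proofs of Section 3

### A.1 Proof of the Basic Properties, Lemma 3.3

*(1)* Let $\tau$ count the executed assignments. By induction on commands, $\varphi(z)=\mathbb E z^\tau$ is finite for some $z>1$ and tends to $1$ as $z\downarrow1$. For a loop with body $B$, this follows from $\varphi=(1-p)/(1-p\varphi_B)$. The same induction gives almost-sure termination.

Suppose all inputs are at most $a$. By induction on $i$, we have $x_i\le(a+1)(\tau+1)^i$ throughout the run. Taking all inputs equal to $1$ bounds the entries of $A_C$ by $2(\tau+1)^s$, so all their moments are finite.

*(2)* Equal laws give equal strongest posts. Conversely, put $\sigma_t=(t,t^2,\dots,t^n)$. Two distinct affine maps agree at $\sigma_t$ for only finitely many $t$. By dominated convergence, for each matrix $A$,

$$\Pr(A_C=A)=\lim_{t\to\infty}\Pr\bigl(A_C(\sigma_t)=A(\sigma_t)\bigr).$$

The right side depends only on $\mathsf{sp}[\![C]\!]$.

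*(3)* The relation $\sim_m$ is compatible with addition. An affine map with natural coefficients therefore sends each $m$-cell into a single $m$-cell, and composing with it does not raise degrees. So such maps preserve the spaces $\mathcal V_m$. This covers assignments, initialization and the selection of outputs.

A basis of $\mathcal V_m^s$ consists of the cell indicators multiplied by monomials of degree below $m$ in the coordinates that are unbounded on the cell. We compute a rational matrix for each command in this basis. Sequencing gives a product, and choice gives a convex combination.

Suppose the body of a loop has matrix $H$. The weakest pre of $g$ is $(1-p)\sum_k p^kH^kg$, and this series converges at every state by (1). Pointwise convergence in a finite-dimensional space of functions is convergence of coordinates. Hence $\sum_k(pH)^k$ converges, and the loop has matrix $(1-p)(I-pH)^{-1}$. ∎

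### A.2 Proof of Lemma 3.4

*(1)* We have

$$\langle\theta_m[x,b],g\rangle=\sum_{t=0}^m(-1)^{m-t}\binom mt\,g\bigl(x+m(t+1)b\bigr).$$

All arguments on the right lie in one cell. If $g\in\mathcal V_m^d$, the sum is an $m$-th difference of a polynomial of degree below $m$, so it vanishes.

Conversely, suppose all these sums vanish. A cell has the form $a+m\mathbb N^I$, where $I$ is a set of coordinates and $a_i\ge m$ for $i\in I$. Put $h(y)=g(a+my)$ for $y\in\mathbb N^I$.

For $i\in I$, take $b$ to be the $i$-th unit vector and $x=a+my-mb$. This shows that the $m$-th difference of $h$ in coordinate $i$ vanishes everywhere. By Newton interpolation, $h$ is a rational polynomial.

Next take any $b\in\mathbb N^I$ and $x=a+mrb$ for $r\in\mathbb N$. It follows that the polynomial $t\mapsto h(tb)$ has degree below $m$. If $h$ had degree at least $m$, its top homogeneous part would vanish on all of $\mathbb N^I$, which is impossible.

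*(2)* The linear functionals on finitely supported rational measures are exactly the pairings with functions $\mathbb N^d\to\mathbb Q$. A subspace is the common kernel of the functionals that vanish on it. Apply this to the span of the $\theta_m[x,b]$ and use (1). The same proof works over $\mathbb R$, with the real span of $\mathcal V_m^d$. ∎

## B Proofs of Section 4

### B.1 Proof of Cancellation, Lemma 4.2

The machine starts with both counters at zero. At each location it halts, increments a counter, or tests a counter. A test has a *zero* edge and a *decrement* edge. We may assume that a halting run performs at least one decrement and ends with both counters at zero.

***A random walk.*** The walk has a location, a sign that is initially $+$, and registers $u_1,v_1,w_1,u_2,v_2,w_2,z$ that are initially $0$. Each edge for counter $i$ contributes the moves in the following table.

| Edge | Move that keeps the sign | Move that flips the sign |
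|---|---|---|
| increment | $z:=z+v_i;\ u_i:=u_i+1$ | $z:=z+v_i;\ v_i:=v_i+1$ |
| decrement | $z:=z+u_i;\ w_i:=w_i+1$ | $z:=z+w_i;\ w_i:=w_i+1$ |
| zero | $u_i:=0;\ v_i:=0;\ w_i:=0$ | none |

A nonhalting location thus has at most three moves. The walk takes each with probability $1/4$ and follows the corresponding edge. With the remaining probability it aborts. At a halting location it stops.

Let $Z^\pm=z$ if the walk reaches a halting location with sign $\pm$, and let $Z^\pm=0$ otherwise. The walk makes at least $t$ moves with probability at most $(3/4)^t$, and $z\le t^2$ after $t$ moves. This gives the tail bound.

***The signed sum along a path.*** Represent the registers by the monomial $q^z\prod_iU_i^{u_i}V_i^{v_i}W_i^{w_i}$. For a path $\pi$ from the initial location of the flow graph, let $F_\pi$ be the sum of these monomials over all move sequences along $\pi$, each multiplied by its final sign.

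Omitting the index $i$, the three kinds of edge act on $F_\pi$ by

$$\begin{aligned}
\mathrm{Inc}(F)&=(U-V)\,F|_{V\mapsto qV},\\
\mathrm{Dec}(F)&=W\,\bigl(F|_{U\mapsto qU}-F|_{W\mapsto qW}\bigr),\\
\mathrm{Zero}(F)&=F|_{U=V=W=1}.
\end{aligned}$$

These operators are linear over polynomials in $q$ and the variables of the other counter.

Put $P_k(U,V)=\prod_{j=0}^{k-1}(U-q^jV)$. For $k\ge1$,

$$P_k(qU,V)=q^{k-1}(qU-V)P_{k-1},\qquad P_k(U,V)=(U-q^{k-1}V)P_{k-1}.$$

The difference of these two polynomials is $(q^k-1)UP_{k-1}$. Therefore, for all $c,k\ge0$,

$$\begin{aligned}
\mathrm{Inc}\bigl((UW)^cP_k\bigr)&=(UW)^cP_{k+1},\\
\mathrm{Dec}\bigl((UW)^cP_k\bigr)&=\begin{cases}q^c(q^k-1)(UW)^{c+1}P_{k-1}&k\ge1,\\0&k=0,\end{cases}\\
\mathrm{Zero}\bigl((UW)^cP_k\bigr)&=\begin{cases}0&k\ge1,\\1&k=0.\end{cases}
\end{aligned}$$

Induction on $\pi$ now shows that $F_\pi=0$ unless $\pi$ is a prefix of the actual run of $M$. For such a prefix, with current counter values $k_1,k_2$, there are $a,c_1,c_2\in\mathbb N$ with

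$$F_\pi=q^a\prod_{l=1}^r(q^{e_l}-1)\prod_{i=1,2}(U_iW_i)^{c_i}P_{k_i}(U_i,V_i).$$

Here $e_1,\dots,e_r\ge1$ are the counter values just before the decrements on $\pi$.

***The difference of the outputs.*** Let $f_\pi(q)$ be $F_\pi$ with all variables other than $q$ set to $1$. A move sequence that reaches a halting location contributes its sign times $q^z-1$ to $q^{Z^+}-q^{Z^-}$. An aborted sequence contributes $0$. Grouping this absolutely convergent sum by paths gives

$$\delta_M(q)=\sum_{\pi\text{ ending in a halting location}}4^{-|\pi|}\bigl(f_\pi(q)-f_\pi(1)\bigr).$$

If $M$ does not halt, every term is zero. If it halts after $t$ steps, only its run contributes. For that run $r\ge1$ and $k_1=k_2=0$, so

$$\delta_M(q)=4^{-t}q^a\prod_{l=1}^r(q^{e_l}-1).$$

This divides $\theta_m$ for every common multiple $m$ of the $e_l$ with $m\ge\max(a,r)$.

***The programs.*** On input $(x,b)$, use $d$ copies of the registers, all driven by the same moves. In copy $l$, replace every "$+1$" by "$+b_l$". That copy then holds $b_l$ times the register values of the walk.

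At the end, add $x_l$ to a fresh output variable. In $G_M^\pm$, also add the register $z$ of copy $l$ if the walk halted with sign $\pm$. The output is $x+Z^\pm b$. All additions are triangular if we order the variables as inputs, then the registers $u,v,w$, then the registers $z$, then outputs.

It remains to express the control flow in our syntax. It is a finite Markov chain on pairs of a location and a sign, with an added entry and exit and with commands on its edges. We eliminate the internal nodes one at a time:

1. Merge parallel edges by a probabilistic choice.
2. Remove a self-loop with probability $p$ and command $B$. To do so, prefix $B^{\langle p,1-p\rangle}$ to the other outgoing edges and divide their probabilities by $1-p$. Here $p<1$, because every internal node keeps an edge to the exit.
3. Compose each incoming edge with each outgoing edge and delete the node.

These steps preserve the law of the executed sequence of assignments. After a final merge, one edge remains, and its command is $G_M^\pm$. ∎

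### B.2 Proof of the Rice Theorem, Theorem 4.3

We first record an observation that applies to any relation $\approx$.

**Lemma B.1.** *If $\approx$ is mechanizable, then $G_M^+\approx G_M^-$ for some halting machine $M$. Such an $M$ can be found from an enumerator of $R$.*

*Proof.* The set $\{M:(G_M^+,G_M^-)\in R\}$ is recursively enumerable and contains all nonhalting machines. The nonhalting machines are not recursively enumerable [19], so the set contains a halting one. Dovetailing finds it. ∎

The rest of the proof uses only the following property.

$$G_M^+\approx_{\mathbf f}G_M^-\ \text{ for some halting machine }M.\tag{$*$}$$

Fix such an $M$. Let $\delta=\delta_M$, and choose $m$ such that $\delta$ divides $\theta_m$. Let $\lambda^\pm_{x,b}$ be the law of $x+Z^\pm b$, so that $\lambda^+_{x,b}-\lambda^-_{x,b}=\delta[x,b]$.

***One step.*** We claim that, for $\rho\in\mathcal D_d$ and real $t$,

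$$\rho\ge|t|\,(\lambda^+_{x,b}+\lambda^-_{x,b})\quad\text{implies}\quad\mathbf f(\rho+t\,\delta[x,b])=\mathbf f(\rho).\tag{1}$$

For $t\ge0$, take the initial distribution

$$\mu=(\rho-t\lambda^-_{x,b})\otimes\mathbf 1_0+t\,\mathbf 1_{(x,b)}\in\mathcal D_{2d}.$$

Both programs map an input $(y,0)$ to $y$. So $G_M^-$ maps $\mu$ to $\rho$, while $G_M^+$ maps $\mu$ to $\rho+t\delta[x,b]$. Now apply $(*)$. For $t<0$, exchange the two programs.

***Many steps.*** Let $\nu,\nu'$ be as in the theorem, and write $\theta_m=h\delta$. Then $\theta_m[x,b]=\sum_jh_j\,\delta[x+jb,b]$. By Lemma 3.4, there is a finite representation

$$\nu'-\nu=\sum_{i=1}^rc_i\,\delta[x_i,b_i].$$

Put $\xi=\sum_i|c_i|(\lambda^+_{x_i,b_i}+\lambda^-_{x_i,b_i})$. The tail bound of Lemma 4.2 gives $\xi(y)\le Ke^{-\eta\sqrt{|y|}}$ for some $K,\eta>0$. By thickness, there is an integer $k$ with $\nu,\nu'\ge2\xi/k$.

Move from $\nu$ to $\nu'$ in $k$ rounds. In each round, add the measures $(c_i/k)\,\delta[x_i,b_i]$ one after another. Every intermediate measure has mass one. It differs pointwise by at most $\xi/k$ from a convex combination of $\nu$ and $\nu'$, so it is at least $\xi/k$ and lies in $\mathcal D_d$. Hence (1) applies at every step, and $\mathbf f(\nu)=\mathbf f(\nu')$. ∎

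### B.3 Proof of the Characterization, Theorem 4.4

*(3) implies (2).* Let $R$ relate $C$ and $D$ if $\mathsf{wp}[\![C]\!](g_i)=\mathsf{wp}[\![D]\!](g_i)$ for all $i$. This is decidable by Lemma 3.3, and it contains $\equiv$. It is contained in $\approx_{\mathbf f}$ because

$$\langle\mathsf{sp}[\![C]\!](\mu),g\rangle=\langle\mu,\mathsf{wp}[\![C]\!](g)\rangle.\tag{2}$$

*(2) implies (1).* This is immediate.

*(1) implies (3).* By Lemma B.1, it suffices to derive (3) from $(*)$. Take $m$ from Appendix B.2. Let $\nu,\nu'\in\mathcal D_d$ have the same $m$-moments. We must show $\mathbf f(\nu)=\mathbf f(\nu')$.

Choose a finite set $X\subseteq\mathbb N^d$ such that restriction to $X$ is injective on $\mathcal V_m^d$. Every vector of $m$-moments is then attained by a signed measure on $X$, which can be chosen to depend linearly on the vector.

Let $\gamma_k$ be the restriction of $\nu'-\nu$ to $\{x:|x|\le k\}$. Its $m$-moments tend to $0$. So there are signed measures $\kappa_k\to0$ on $X$ such that $\gamma_k+\kappa_k$ has vanishing $m$-moments.

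Fix $\varepsilon\in(0,1)$ and put

$$\rho=(1-\varepsilon)\nu+\varepsilon\omega,\qquad\rho_k=\rho+(1-\varepsilon)(\gamma_k+\kappa_k).$$

Since $\nu+\gamma_k\ge0$, we have $\rho_k\ge\varepsilon\omega/2$ for large $k$. Thus $\rho$ and $\rho_k$ are thick distributions, differ at finitely many points, and share their $m$-moments. Appendix B.2 gives $\mathbf f(\rho)=\mathbf f(\rho_k)$.

As $k\to\infty$, the $\rho_k$ converge to $(1-\varepsilon)\nu'+\varepsilon\omega$ in every norm $\|\cdot\|_j$. Continuity, used first as $k\to\infty$ and then as $\varepsilon\to0$, gives $\mathbf f(\nu)=\mathbf f(\nu')$. ∎

### B.4 Proof of the Dichotomy, Theorem 4.5

We may assume that the kernel $f$ is symmetric, and we extend it multilinearly to signed measures. The polynomial bound makes $\mathbf f$ continuous.

***Suppose that $(*)$ fails.*** Then $G_M^+\approx_{\mathbf f}G_M^-$ holds exactly when $M$ does not halt. This is a many-one reduction, so $\approx_{\mathbf f}$ is $\Pi^0_1$-hard. By Lemma B.1 and Theorem 4.4, $\mathbf f$ is not a function of finitely many moments. Here we use that finitely many moments are all $m$-moments for a common $m$, since $\mathcal V_m^d\subseteq\mathcal V_{m'}^d$ when $m$ divides $m'$.

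***Suppose that $(*)$ holds.*** By Appendix B.3, $\mathbf f$ is determined by the $m$-moments for some $m$. Let $\gamma=\theta_m[x,b]$, and let $X$ be any nonempty finite set containing its support. For a distribution $\nu$ with support exactly $X$, the value $\mathbf f(\nu+t\gamma)$ is constant near $t=0$. Differentiating gives

$$f(\gamma,\nu,\dots,\nu)=0.$$

The left side is a homogeneous polynomial in the numbers $\nu(y)$, $y\in X$. It vanishes on the open simplex, so it vanishes identically. By symmetry, its coefficients are positive multiples of the values $f(\gamma,y_2,\dots,y_k)$ with $y_i\in X$. All these values are therefore zero.

Since $X$ was arbitrary, Lemma 3.4 shows that $f$ lies in $\mathcal V_m^d$ as a function of each argument separately.

Let $g_1,\dots,g_r$ be a basis of $\mathcal V_m^d$. The coordinates of a function in this basis are rational linear combinations of finitely many of its values. Expanding one argument at a time therefore gives

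$$f(y_1,\dots,y_k)=\sum c_{i_1\cdots i_k}\,g_{i_1}(y_1)\cdots g_{i_k}(y_k)$$

with rational coefficients. So $\mathbf f$ is a rational polynomial in the $\mathbb E[g_i]$.

***The decision procedure.*** Let $1,h_1,\dots,h_l$ be a basis of $\mathcal V_m^n$. By Lemma 3.3 and (2), we can compute a rational polynomial $\Phi_C$ with

$$\mathsf{whp}[\![C]\!](\mathbf f)(\mu)=\Phi_C\bigl(\langle\mu,h_1\rangle,\dots,\langle\mu,h_l\rangle\bigr).$$

The possible argument vectors form a convex set. By linear independence, this set lies in no affine hyperplane, so it has nonempty interior in $\mathbb R^l$. Hence $C\approx_{\mathbf f}D$ iff $\Phi_C=\Phi_D$ as polynomials, which is decidable. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.2

***$\equiv_m$ is a decidable, robust backward calculus.*** It contains $\equiv$ by Lemma 3.3(2). For a fixed affine map $A'$, the map $A\mapsto A\circ A'$ is linear with natural coefficients, so it preserves the spaces $\mathcal V_m$. Averaging over $A'=A_E$ shows that $C\equiv_mD$ implies $E;C\equiv_mE;D$. Robustness follows from linearity of moments.

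For decidability, take copies $0,\dots,n$ of the variables of $C$. In copy $j\ge1$, initialize $x_j$ to $1$, and let all other variables start at $0$. Apply resets and additions of variables to every copy, and increments only to copy $0$. This program has no inputs and outputs the columns of $A_C$. Lemma 3.3(3) computes its $m$-moments.

***The equation.*** Let $\mathcal P(n,d)$ be the rational span of the laws of programs $n\to d$. Let $\mathcal F_n\subseteq\mathcal P(n,d)$ be the rational span of the point masses, and put

$$\mathcal K_n=\{E;\theta_m(T):E\in\mathcal P(n,2d)\}.$$

The family $(\mathcal K_n)$ is closed under precomposition with programs.

An affine map $n\to2d$ is a pair $(A,A')$ of matrices, and $(A,A');\theta_m(T)=\theta_m[A,A']$. Lemma 3.4, applied to $\mathbb N^{d(n+1)}$, gives two facts:

- (a) Every element of $\mathcal K_n$ has vanishing $m$-moments.
- (b) Every element of $\mathcal F_n$ with vanishing $m$-moments lies in $\mathcal K_n$.

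We claim that

$$\mathcal P(n,d)=\mathcal F_n+\mathcal K_n.\tag{3}$$

The equivalence in the theorem follows from this. If $C\equiv_mD$, write $C-D=X+Y$ with $X\in\mathcal F_n$ and $Y\in\mathcal K_n$. By (a), $X$ has vanishing $m$-moments. By (b), it lies in $\mathcal K_n$, and so does $C-D$. The converse is (a).

To prove (3), consider a program with $s$ variables. Let $Q=\mathcal P(s,d)/\mathcal K_s$, and let $Q_0$ be the image of $\mathcal F_s$ in $Q$. By (b), $Q_0$ is finite-dimensional. Each command $B$ acts on $Q$ by $X\mapsto B;X$. We show by induction that it preserves $Q_0$.

This is clear for $\mathtt{skip}$, assignments, sequencing and choice. For a loop $L=B^{\langle p,1-p\rangle}$, we have

$$L;(\mathtt{skip}-pB)=(1-p)\,\mathtt{skip}.$$

So the action of $\mathtt{skip}-pB$ on $Q$ is injective. It preserves $Q_0$ by the induction hypothesis, and hence is bijective on $Q_0$. Given $X\in Q_0$, write $X=(\mathtt{skip}-pB);Y$ with $Y\in Q_0$. Then $L;X=(1-p)Y\in Q_0$.

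Apply this to the command of the program, with $X$ the map that selects the outputs. Precomposing with the initialization map $n\to s$ gives (3). ∎

### C.2 Proof of the Rice Theorem for Calculi, Theorem 5.3

By Lemma B.1, we have $G^+\approx G^-$ for the programs of some halting machine $M$. Choose $m$ and a rational polynomial $h$ with $\theta_m=h\delta_M$. We have

$$G^+-G^-=\delta_M(T),\qquad\theta_m(T)=\Bigl(\sum_jh_jS_j\Bigr);\delta_M(T),$$

where $S_j(x,b)=(x+jb,b)$.

Suppose $C\equiv_mD$. By Theorem 5.2, $C-D=E;(G^+-G^-)$ for some $E\in\mathcal P(n,2d)$. Write $E=\alpha E_1-\beta E_2$ with programs $E_1,E_2$ and positive rationals $\alpha,\beta$. Put $\kappa=\alpha+\beta$, and define the programs

$$P=\tfrac\alpha\kappa(E_1;G^+)+\tfrac\beta\kappa(E_2;G^-),\qquad N=\tfrac\alpha\kappa(E_1;G^-)+\tfrac\beta\kappa(E_2;G^+).$$

Then $C-D=\kappa(P-N)$.

For a program $X:n\to d$, let $(X,0):n\to2d$ pad its output with zeros. For rational $t\in(0,1)$,

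$$(1-t)X+t\,(E_i;G^\pm)\ \equiv\ \bigl((1-t)(X,0)+tE_i\bigr);G^\pm .$$

Since $\approx$ is a backward calculus, we may exchange $E_i;G^+$ and $E_i;G^-$ inside any rational mixture. Doing so for $i=1$ and then for $i=2$ gives

$$(1-t)X+tN\ \approx\ (1-t)X+tP.\tag{4}$$

Fix a rational $\varepsilon\in(0,1)$. Choose $k$ so large that $t=(1-\varepsilon)\kappa/k$ is at most $\varepsilon$, and put

$$\Lambda_j=\varepsilon N+(1-\varepsilon)\,\frac{jC+(k-j)D}{k}\qquad(0\le j\le k).$$

Each $\Lambda_j$ has the form $(1-t)X_j+tN$ for a program $X_j$. Moreover, $\Lambda_{j+1}-\Lambda_j=t(P-N)$. By (4), $\Lambda_j\approx\Lambda_{j+1}$. Hence $\Lambda_0\approx\Lambda_k$, which is the first claim.

If $\approx$ is robust, it follows that $\approx$ contains $\equiv_m$. Conversely, if $\approx$ contains $\equiv_m$, then $R={\equiv_m}$ shows that it is mechanizable. ∎

## D Proofs of Section 6

### D.1 Proof of Failure for Single Inputs, Proposition 6.1

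Enumerate the pairs of a program with one output and an input for it. Let $\nu_1,\nu_2,\dots$ be their output distributions. Rational periodic functions lie in the spaces $\mathcal V_m^1$, so their pairings with each $\nu_k$ are computable rationals.

We construct rational periodic functions $p_1,p_2,\dots$ and maintain a finite list $\mathcal L$ of signed measures, initially empty. At stage $k$, first add $\nu_k$ to $\mathcal L$. Then search for $x\in\mathbb N$ and a rational periodic function $p$ such that

$$\langle\lambda,p\rangle=0\ \text{ for all }\lambda\in\mathcal L,\qquad\langle\theta_k[x,1],p\rangle\ne0 .$$

The search succeeds for the following reason. Periodic functions separate summable signed measures, because $\gamma(y)=\lim_{l\to\infty}\gamma(\{y':y'\equiv y \bmod l\})$. The measures $\theta_k[x,1]$, $x\in\mathbb N$, therefore give infinitely many linearly independent functionals on rational periodic functions. One of them lies outside the span of the functionals from $\mathcal L$, so it does not vanish on their common kernel.

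Put $\gamma_k=\theta_k[x,1]$. Let $p_k$ be a rational multiple of $p$ with $|p_k|\le2^{-k}$ and $\langle\gamma_k,p_1+\dots+p_k\rangle\ne0$. Finally, add $\gamma_k$ to $\mathcal L$.

Let $f=\sum_kp_k$, which is bounded. By construction,

$$\langle\nu_k,f\rangle=\sum_{j<k}\langle\nu_k,p_j\rangle,$$

and this is a computable rational. Every point mass occurs among the $\nu_k$, so $f$ is rational-valued and computable.

We also have $\langle\gamma_m,f\rangle\ne0$ for every $m$. Adding a small multiple of $\gamma_m$ to $\omega$ therefore preserves the $m$-moments and changes $\mathbb E[f]$. ∎

### D.2 Proof of Proposition 6.3

The negative directions use only the programs $G_M^\pm$, so they are unchanged. The positive directions need two facts: finite moments are preserved, and for $g\in\mathcal V_m^d$ one can compute $\mathsf{wp}[\![C]\!](g)$ as an element of some $\mathcal V_{m''}^n$.

The induction in Appendix A.1 applies to $\sup_\sigma\mathbb E_\sigma z^\tau$. Triangularity bounds all values by a polynomial in $\tau$ and the input. This gives the first fact.

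For the second, let $e\ge1$ bound the degrees of the polynomials in $C$, and give $x_i$ the weight $e^i$. Let $m'$ be a common multiple of $m$ and the moduli of all tested cells. Let $\mathcal W$ consist of the functions that agree, on each $m'$-cell of $\mathbb N^s$, with a rational polynomial of weighted degree at most $me^s$.

The space $\mathcal W$ is finite-dimensional and contains $g$ as a function of the output variables. Assignments preserve it, because they do not raise weighted degrees and $\sim_{m'}$ is compatible with both addition and multiplication. Multiplication by the indicator of a tested cell also preserves it. The matrix computation of Appendix A.1 therefore applies to $\mathcal W$. Finally, $\mathcal W\subseteq\mathcal V_{m''}^s$ for every multiple $m''>me^s$ of $m'$. ∎
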